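# A Short Proof of Fourier-Based Universal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Heidari, Shamir and Szpankowski showed that their Fourier-based feature selection algorithm agnostically learns $k$-juntas when the $d$ features are independent. Their bound is $O(k^2 2^{2k}c_k^2\,\epsilon^{-2}\log(d/\delta))$ samples, where $c_k$ measures the bias of the features. We give a short, self-contained proof for the same algorithm, with unknown means and arbitrary stochastic labels. The idea is to sum the empirical Fourier series exactly before estimating anything. The predictor becomes a majority vote on subcubes, and the selection score becomes a sum of vote margins with weights close to one. One Chernoff bound then suffices. The proof also improves the sample size to $O(k2^kc_k\,\epsilon^{-2}\log(d/\delta))$ and the expected excess error to $O(n^{-1/2})$.

**Keywords:** Agnostic PAC Learning, Juntas, Fourier Expansion, Feature Selection

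## 1. Introduction

In agnostic PAC learning (Valiant, 1984; Kearns et al., 1994), a learner must compete with the best member of a fixed class, with no assumption on the labels. For feature selection, this class consists of the *$k$-juntas*: the functions $g:\{-1,1\}^d\to\{-1,1\}$ that depend on at most $k$ coordinates, where $1\le k<d$. The learner sees $n$ independent copies $(\mathbf x(i),y(i))$ of a pair $(\mathbf X,Y)\in\{-1,1\}^d\times\{-1,1\}$. Its benchmark is

$$\mathsf P_{opt}\triangleq\min_{g\ \text{a $k$-junta}}P_e(g),\qquad\text{where }P_e(g)\triangleq\mathbb P\{Y\ne g(\mathbf X)\}.$$

In *Fourier-Based Universal Learning*, Heidari, Shamir and Szpankowski (henceforth HSS) select the $k$ features whose empirical Fourier projection has the largest estimated 1-norm. They then predict with the sign of that projection. Their main result, Theorem 4, says that this algorithm reaches error $\mathsf P_{opt}+\epsilon$ under an unknown product distribution. This paper gives a simpler proof of that theorem.

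### 1.1 Summary of Contributions and Approach

**Exact Summation.** HSS first analyze the algorithm with the true means and variances. They bound the errors of the Fourier coefficients, the bias and the fluctuation of the score, and the loss from taking a sign. They then transfer these bounds to the estimated parities by a perturbation argument, using a held-out part of the sample. Their Theorems 4 and 5 together take fourteen lemmas.

We use the fact that the estimated parities are exactly the Fourier basis of another product distribution, the one with the empirical means. Every sum over parities in the algorithm therefore has a closed form in terms of sample counts. The proof needs only this identity (Lemma 1) and a Chernoff bound (Lemma 2), each proved in a few lines. It involves no coefficient estimates, 2-norms, martingales, perturbation of parities or sample splitting.

**Stronger Guarantees.** The factor $(k2^kc_k)^2$ in the sample size drops to $k2^kc_k$, and stochastic labels need no separate treatment. See Table 1.

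*Table 1: Two analyses of the same algorithm.*

| Analysis | Sample complexity | Expected excess error |
|---|---|---|
| HSS, Theorems 4 and 5 | $O\big(\frac{k^22^{2k}c_k^2}{\epsilon^2}\log\frac d\delta\big)$ | $O(n^{-\gamma})$ for each $\gamma<\frac12$ |
| Theorems 1 and 2 below | $O\big(\frac{2^kc_k}{\epsilon^2}(k\log d+\log\frac1\delta)\big)$ | $O(n^{-1/2})$ |

### 1.2 Related Approaches

**Empirical Risk Minimization (ERM).** On a fixed feature subset, the empirical error is minimized by a majority vote in each subcube; see, for example, Arpe and Mossel (2008). Choosing the subset by empirical error as well gives ERM, which has a short, distribution-free analysis by uniform convergence (Kearns et al., 1994). Our last step follows that pattern. However, the ERM guarantee does not imply the theorem of HSS. Their selection rule is different, and it can fail for dependent features (Section 5.2).

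**Other Fourier Algorithms.** Heidari et al. (2021) extend the Fourier approach to correlated features. Heidari and Szpankowski (2021) study a low-degree algorithm with estimated parities, again by sample splitting and perturbation. Heidari and Szpankowski (2023) prove a distribution-free bound for an algorithm that uses the uniform parities and selects by empirical error. By Lemma 1 with $\mathbf m=0$, that algorithm is ERM.

**Orthogonal Series Classifiers.** Lemma 1 is the completeness relation for the basis of Bahadur (1961). It is classical that an untruncated series estimate on the cube reproduces the observed frequencies; see Devroye et al. (1996, Chapter 27). Lemma 2 is the standard Chernoff–Bernstein bound. Neither lemma is new. Our contribution is to apply the first to the estimated parities and the leave-one-out score of HSS, and to derive their theorem from the result.

**Notation:** We write $[d]=\{1,\dots,d\}$, and $\mathbf x^J$ for the restriction of $\mathbf x$ to $J\subseteq[d]$. The letter $J$ always denotes a set of size $k$. As in HSS, the features $X_j$ are independent, with means $\mu_j$ and standard deviations $\sigma_j=(1-\mu_j^2)^{1/2}>0$. Ties are broken arbitrarily, including the value $\mathsf{sign}[0]\in\{-1,1\}$.

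## 2. A Cell-Based Framework

**Cells and half-cubes:** A *half-cube* is a set $H=\{\mathbf x:x_j=u\}$ with $u\in\{-1,1\}$. Fixing the coordinates in $J$ partitions the cube into a family $\mathcal C_J$ of $2^k$ *cells*. For a set $A\subseteq\{-1,1\}^d$, put

$$p(A)\triangleq\mathbb E[\mathbf 1_A(\mathbf X)],\qquad a(A)\triangleq\mathbb E[Y\,\mathbf 1_A(\mathbf X)],$$

and let $\hat p(A)$ and $\hat a(A)$ be the corresponding sample averages. Each cell is an intersection $C=H_1\cap\dots\cap H_k$ of half-cubes in distinct coordinates. Independence gives the first formula below, and the second defines its empirical analogue:

$$p(C)=\prod_{l=1}^kp(H_l),\qquad \hat q(C)\triangleq\prod_{l=1}^k\hat p(H_l).\tag{1}$$

Let $\rho>0$ be the smallest probability of a cell, over all $J$. The cube is a disjoint union of $2^k$ cells, and a half-cube is a disjoint union of $2^{k-1}$ cells. Hence $\rho\le2^{-k}$ and $p(H)\ge2^{k-1}\rho$.

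**Summing the parities:** For $\mathbf m\in(-1,1)^d$ and $S\subseteq[d]$, define the parity

$$\psi^{\mathbf m}_S(\mathbf x)\triangleq\prod_{j\in S}\frac{x_j-m_j}{\sqrt{1-m_j^2}}.$$

**Lemma 1** *For all $\mathbf m\in(-1,1)^d$ and $\mathbf x,\mathbf z\in\{-1,1\}^d$,*

$$\sum_{S\subseteq J}\psi_S^{\mathbf m}(\mathbf x)\,\psi_S^{\mathbf m}(\mathbf z)=\mathbf 1\{\mathbf x^J=\mathbf z^J\}\prod_{j\in J}\frac2{1+m_jx_j}.\tag{2}$$

**Proof** The left side is the expansion of

$$\prod_{j\in J}\Big(1+\frac{(x_j-m_j)(z_j-m_j)}{1-m_j^2}\Big).$$

If $z_j=-x_j$, the numerator is $-(1-m_j^2)$ and the $j$th factor vanishes. If $z_j=x_j$, the factor equals $1+\frac{1-m_jx_j}{1+m_jx_j}=\frac2{1+m_jx_j}$. ∎

The constant in the theorem of HSS is

$$c_k\triangleq\max_{|S|\le k}\|\psi_S^{\boldsymbol\mu}\|_\infty^2\le\Big(\max_{j}\frac{1+|\mu_j|}{\sigma_j}\Big)^{2k}.$$

For $\mathbf m=\boldsymbol\mu$ and $\mathbf z=\mathbf x\in C$, identity (2) reads $\sum_{S\subseteq J}\psi_S^{\boldsymbol\mu}(\mathbf x)^2=1/p(C)$. Therefore

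$$1/\rho\le2^kc_k.\tag{3}$$

## 3. The Fourier-Based Learning Algorithm

We recall the algorithm of HSS. Let $\hat\mu_j$ be the empirical mean of feature $j$, so that its empirical standard deviation is $\hat\sigma_j=(1-\hat\mu_j^2)^{1/2}$. The estimated parities, coefficients and projections are

$$\hat\psi_S\triangleq\psi_S^{\hat{\boldsymbol\mu}},\qquad\hat f_S\triangleq\frac1n\sum_{i=1}^ny(i)\,\hat\psi_S(\mathbf x(i)),\qquad\hat f^{\subseteq J}\triangleq\sum_{S\subseteq J}\hat f_S\,\hat\psi_S.$$

Subsets are ranked by the leave-one-out score

$$\mathrm{score}_1(J)\triangleq\frac1{n-1}\sum_{i=1}^n\bigg|\sum_{S\subseteq J}\Big(\hat f_S\,\hat\psi_S(\mathbf x(i))-\frac{y(i)}n\,\hat\psi_S(\mathbf x(i))^2\Big)\bigg|.\tag{4}$$

> **Algorithm 1 (HSS).**
> 1. *Feature selection:* choose a $k$-element set $\hat J$ that maximizes $\mathrm{score}_1$.
> 2. *Predictor:* return $\hat g=\mathsf{sign}[\hat f^{\subseteq\hat J}]$.

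If some $\hat\sigma_j$ is zero, these formulas are undefined, and the algorithm may return any $k$-junta. We count this case in the failure probability.

**Theorem 1** *Let the features be independent, let $P_{Y|\mathbf X}$ be arbitrary, and let $\epsilon,\delta\in(0,1)$. If*

$$n\ge\frac{144}{\rho\,\epsilon^2}\ln\frac{12d^k}\delta,\tag{5}$$

*then, with probability at least $1-\delta$, the $k$-junta returned by Algorithm 1 satisfies $P_e(\hat g)\le\mathsf P_{opt}+\epsilon$.*

By (3), the right side of (5) is $O(k2^kc_k\,\epsilon^{-2}\log(d/\delta))$, with an absolute implied constant. Thus Theorem 1 contains Theorem 4 of HSS, together with its extension to stochastic labels. It also sharpens their Theorem 5 as follows; the deduction is in Appendix A.

**Theorem 2** *Under the same distributional assumptions, for every $n\ge2$,*

$$\mathbb E[P_e(\hat g)]\le\mathsf P_{opt}+12\sqrt{\frac{1+\ln(12d^k)}{\rho\,n}}.$$

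### 3.1 The Estimators in Closed Form

Suppose that all $\hat\sigma_j>0$, and let $\mathbf x\in C\in\mathcal C_J$. The half-cube $\{x_j=u\}$ has empirical frequency $(1+\hat\mu_ju)/2$. So Lemma 1 with $\mathbf m=\hat{\boldsymbol\mu}$ says that

$$\sum_{S\subseteq J}\hat\psi_S(\mathbf x)\,\hat\psi_S(\mathbf z)=\frac{\mathbf 1_C(\mathbf z)}{\hat q(C)}.$$

**The projection.** Put $\mathbf z=\mathbf x(i)$, multiply by $y(i)$, and average over $i$. This gives

$$\hat f^{\subseteq J}(\mathbf x)=\frac{\hat a(C)}{\hat q(C)}.\tag{6}$$

Hence, on each cell $C\in\mathcal C_{\hat J}$, the predictor $\hat g$ is the majority vote $\mathsf{sign}[\hat a(C)]$.

**The score.** By (6) and the case $\mathbf z=\mathbf x$, a sample with $\mathbf x(i)\in C$ contributes $|\hat a(C)-y(i)/n|\,/\,\hat q(C)$ to the outer sum in (4). Let $b(C)\ge0$ be the average of $|\hat a(C)-y(i)/n|$ over the $n\hat p(C)$ samples in $C$, with $b(C)=0$ if there are none. Then

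$$\mathrm{score}_1(J)=\frac n{n-1}\sum_{C\in\mathcal C_J}\frac{\hat p(C)}{\hat q(C)}\,b(C),\qquad\text{and}\qquad\big|\,b(C)-|\hat a(C)|\,\big|\le\frac1n.\tag{7}$$

## 4. Misclassification under Stochastic Labeling

A junta $g$ on $J$ takes a constant value $g(C)$ on each cell $C\in\mathcal C_J$. Whether or not $Y$ is a function of $\mathbf X$, we have

$$1-2P_e(g)=\mathbb E[Yg(\mathbf X)]=\sum_{C\in\mathcal C_J}g(C)\,a(C).\tag{8}$$

The sum is largest for $g(C)=\mathsf{sign}[a(C)]$. So an optimal feature subset $J^*$ satisfies

$$1-2\mathsf P_{opt}=\sum_{C\in\mathcal C_{J^*}}|a(C)|\in[0,1].\tag{9}$$

This is Proposition 2 of HSS, written in terms of cells.

## 5. Theoretical Analysis

The only probabilistic tool is the following bound.

**Lemma 2** *Let $|Z|\le1$ and $v=\mathbb E[Z^2]$, and let $\bar Z$ be the average of $n$ independent copies of $Z$. For $0<t\le1$,*

$$\mathbb P\{|\bar Z-\mathbb EZ|>tv\}\le2e^{-nvt^2/4}.$$

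**Proof** Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+\lambda^2v}$ for $|\lambda|\le1$. Apply Markov's inequality to $e^{\lambda n(\bar Z-\mathbb EZ)}$ with $\lambda=\pm t/2$. Each tail is then at most $e^{nv(t^2/4-t^2/2)}$. ∎

### 5.1 Steps for Proving Theorem 1

Set $\eta=\epsilon/4$.

**Step 1 (Accuracy of the Counts):** We claim that, with probability at least $1-\delta$, all cells $C$ (for all $J$) and all half-cubes $H$ satisfy

$$|\hat a(C)-a(C)|\le\eta\,p(C),\qquad|\hat p(C)-p(C)|\le\eta\,p(C),\qquad|\hat p(H)-p(H)|\le\frac\eta k\,p(H).\tag{10}$$

For the first two inequalities, apply Lemma 2 to $Y\mathbf 1_C(\mathbf X)$ and $\mathbf 1_C(\mathbf X)$, with $t=\eta$ and $v=p(C)\ge\rho$. For the third, apply it to $\mathbf 1_H(\mathbf X)$, with $t=\eta/k$ and $v=p(H)\ge2^{k-1}\rho\ge\frac49k^2\rho$. Each inequality thus fails with probability at most $2e^{-n\rho\eta^2/9}$, which is at most $\delta/(6d^k)$ by (5). There are $2\cdot2^k\binom dk+2d\le6d^k$ inequalities, so the union bound proves the claim.

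From now on, assume (10). Every half-cube then contains a sample, so all $\hat\sigma_j>0$ and Section 3.1 applies.

**Step 2 (Removing the Weights from the Score):** By (1) and (10), the ratio $\hat q(C)/p(C)$ lies between $(1-\eta/k)^k\ge1-\eta$ and $(1+\eta/k)^k\le e^\eta\le(1-\eta)^{-1}$. By (10), the ratio $\hat p(C)/p(C)$ also lies between $1-\eta$ and $(1-\eta)^{-1}$. So every weight in (7) satisfies

$$(1-\eta)^2\le\frac{\hat p(C)}{\hat q(C)}\le(1-\eta)^{-2}.$$

Put $B(J)\triangleq\sum_{C\in\mathcal C_J}b(C)$. Since $b\ge0$ and $\mathrm{score}_1(\hat J)\ge\mathrm{score}_1(J^*)$, we obtain

$$B(\hat J)\ge(1-\eta)^4B(J^*).\tag{11}$$

**Step 3 (Bounding $P_e(\hat g)$):** By (5), $1/n\le\eta\rho\le\eta\,p(C)$. So (7) and (10) show that, on every cell,

$$b(C)\ \ge\ |\hat a(C)|-\eta\,p(C)\ \ge\ |a(C)|-2\eta\,p(C).$$

On the cells of $\hat J$, (6) gives $\hat g(C)\hat a(C)=|\hat a(C)|$. There, in the same way,

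$$\hat g(C)\,a(C)\ \ge\ |\hat a(C)|-\eta\,p(C)\ \ge\ b(C)-2\eta\,p(C).$$

Sum the first line over $\mathcal C_{J^*}$ and the second over $\mathcal C_{\hat J}$. By (9) and (8), respectively,

$$B(J^*)\ge1-2\mathsf P_{opt}-2\eta,\qquad1-2P_e(\hat g)\ge B(\hat J)-2\eta.$$

Combining these with (11) yields

$$1-2P_e(\hat g)\ \ge\ (1-\eta)^4(1-2\mathsf P_{opt})-4\eta\ \ge\ 1-2\mathsf P_{opt}-8\eta,$$

where the last step uses $(1-\eta)^4\ge1-4\eta$ and $0\le1-2\mathsf P_{opt}\le1$. Hence $P_e(\hat g)\le\mathsf P_{opt}+4\eta=\mathsf P_{opt}+\epsilon$. ∎

### 5.2 Remarks on the Assumptions

**Sample splitting.** The proof allows one sample to be used for every estimate, as Algorithm 1 prescribes. It also covers the variant in Appendix B of HSS, where the means come from a separate sample, provided both sample sizes satisfy (5). Indeed, Lemma 1 holds for every $\mathbf m$, and the union bound does not depend on which sample supplies the half-cube frequencies in $\hat q$.

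**Independence.** In Section 5.1, independence of the features is used only in Step 2, and it cannot be dropped. Take $d=3$ and $k=2$. Let $X_1,X_3$ be independent and uniform, and let $X_2=X_1$. Using an independent coin, set $Y=X_1$ with probability $2/5$ and $Y=X_3$ otherwise. By (7), the score of $\{1,2\}$ tends to $4/5$, while the other two scores tend to $3/5$. The error of Algorithm 1 therefore tends to $3/10$, although $\mathsf P_{opt}=1/5$.

## Appendix

### A. Proof of Theorem 2

Let $\Delta=P_e(\hat g)-\mathsf P_{opt}\in[0,1]$ and $T=n\rho\Delta^2/144$. Solving (5) for $\delta$ shows that $\mathbb P\{T>s\}\le\min\{1,12d^ke^{-s}\}$ for all $s>0$. Integrating over $s$ gives $\mathbb ET\le1+\ln(12d^k)$. The theorem follows from $\mathbb E\Delta\le(\mathbb E\Delta^2)^{1/2}$. ∎

## References

J. Arpe and E. Mossel. Agnostically learning juntas from random walks. arXiv:0806.4210, 2008.

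R. R. Bahadur. A representation of the joint distribution of responses to $n$ dichotomous items. In H. Solomon, editor, *Studies in Item Analysis and Prediction*, pages 158–168. Stanford University Press, 1961.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

M. Heidari, G. I. Shamir, and W. Szpankowski (HSS). Fourier-based universal learning. Manuscript.

M. Heidari, J. K. Sreedharan, G. I. Shamir, and W. Szpankowski. Finding relevant information via a discrete Fourier expansion. In *Proceedings of ICML*, PMLR 139, pages 4181–4191, 2021.

M. Heidari and W. Szpankowski. On agnostic PAC learning using $\mathcal L_2$-polynomial regression and Fourier-based algorithms. arXiv:2102.06277, 2021.

M. Heidari and W. Szpankowski. Agnostic PAC learning of $k$-juntas using $L_2$-polynomial regression. arXiv:2303.04859, 2023.

M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17:115–141, 1994.

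L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
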